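# Reverse Transition Kernels: The Optimal Number of Log-Concave Subproblems over All Forward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse transition kernel (RTK) framework of Huang et al. [1] splits diffusion inference in dimension $d$ into $O(L\log(d/\epsilon))$ log-concave sampling subproblems, provided the scores along the Ornstein–Uhlenbeck (OU) process are $L$-Lipschitz. We determine how many subproblems are needed when the forward process may also be chosen. It may be non-Gaussian or non-Markov, use latent spaces of any dimension, and be learned from the target. As in RTK, the error $\epsilon$ is that of the whole reverse path. For $1\le L\le d$ and $e^{-d}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, the minimax number of subproblems is
$$\Theta\big(L\log(1+d/L)+L\min\{\log(1/\epsilon),L\}\big),$$
and the OU process attains it. In particular, at inverse-polynomial accuracy and $L\le d^{0.99}$, no forward process improves the count of [1] by more than a constant factor. The lower bound comes from a general result: mixtures of $M$ separated components need $\Omega(\log M)$ log-concave steps under every forward process. The saturation in $\epsilon$ comes from a new tail bound for targets with Lipschitz scores. We also bound the gain from subproblems that satisfy only a Poincaré inequality.

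## 1 Introduction

A diffusion model corrupts data with a forward process and generates samples by undoing the corruption in stages. Each stage is a sampling subproblem whose target is a reverse transition kernel. DDPM [2] approximates these kernels by Gaussians, which requires short stages. Over long stages the kernels become multimodal [3].

Huang et al. [1] found a useful middle ground. If the scores along the OU process are $L$-Lipschitz, then stages of length about $1/L$ have strongly log-concave kernels, and $O(L\log(d/\epsilon))$ stages suffice. Wainwright [4] tuned the stage lengths to the posterior covariance. For data in a ball of radius $R$ plus unit noise, he obtained $O(1+R^2)$ stages. He asked whether this count can be sharpened, and suggested log-Sobolev subproblems as a further relaxation. Faster solvers for a single kernel have also appeared [5]. In all these methods, the number of stages multiplies the cost of the inner solver.

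The known lower bounds concern a different resource. Xun and Price [6] showed that $\tilde\Omega(\sqrt d)$ queries to inexact scores are necessary. Chen et al. [7] and Wang and Zhang [8] showed that this is tight, and Kou and Wang [9] bounded the number of parallel rounds. These results assume Gaussian corruption and use the score error to hide information.

In practice the corruption is a design choice. It can include momentum [10], blurring [11] or Lévy noise [12], and it can be learned [13]. A different process might conceivably reach the data through far fewer log-concave kernels. Our goal is to

> *determine the least number of log-concave subproblems that any forward process can achieve.*

We obtain the following results.

- **A lower bound for every forward process.** For mixtures of $M$ separated components, a forward process with $B$ learned bits needs $\Omega(\log(M/(B+1)))$ log-concave subproblems (Theorem 3.4). The sampler may know the target exactly, and its kernels may have any dimension and condition number.
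- **The minimax count under the assumptions of [1].** We determine this count up to absolute constants, jointly in $L$, $d$ and $\epsilon$ (Theorem 4.1). The dependence on $L$ and $d$ in [1] is essentially optimal. The dependence on $\epsilon$ is not: for fixed $L$ and $d$, $O(\log\log(1/\epsilon))$ subproblems suffice.
- **A trade-off beyond log-concavity.** Suppose the exact kernels are smooth and satisfy a Poincaré inequality, with condition number $\kappa$. Then any forward process with $K$ stages has $K\log(5\kappa)=\Omega(L\log(1+d/L))$. The OU process is again optimal when $L\le d^{0.99}$ (Theorem 4.4).

## 2 Preliminaries

This section defines the decompositions that we compare and states the assumptions on the target.

**Notations.** We write $\gamma$ for the standard Gaussian measure, $\mathbf B_t$ for Brownian motion, and $\mathcal B(y,r)$ for a closed Euclidean ball. The letters $c,C$ denote positive absolute constants. A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses are included.

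**General forward processes.** A *$K$-stage forward process* $F$ is any probability kernel from $y_0\in\mathbb R^d$ to
$$(y_1,\dots,y_{K-1})\in\mathbb R^{D_1}\times\dots\times\mathbb R^{D_{K-1}},$$
with arbitrary dimensions $D_k$. We write $F[p]$ for the law of the path $(y_0,\dots,y_{K-1})$ when $y_0\sim p$. Inference reveals this path backwards. Accordingly, let $\mathcal F_k=\sigma(y_k,\dots,y_{K-1})$, with $\mathcal F_K$ trivial.

**Inference with log-concave subproblems.** A *log-concave chain* is a path law under which, for every $0\le k<K$, the conditional law of $y_k$ given $\mathcal F_{k+1}$ is almost surely log-concave. It consists of $K$ subproblems, counting the initial draw. Its kernels may depend arbitrarily on the history and on the target. Gaussian kernels with learned means and covariances are examples, as are deterministic decoders.

We say that $F$ *serves $p$ with error $\epsilon$* if $\mathrm{TV}(F[p],\hat P)\le\epsilon$ for some log-concave chain $\hat P$.

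This path error is what the RTK analysis controls, since its error decompositions [1, Lemmas 3.2 and B.2] are chain rules along the path. By Pinsker's inequality it is also controlled by the gap in the variational training objective. Some link to the forward process is needed for the question to have content, because a Gaussian draw followed by one deterministic map can produce any output law.

**Learned forward processes.** A forward process with $B$ bits of trainable parameters ranges over at most $2^B$ processes.

**Definition 1.** For a class $\mathcal P$ of targets, $K_*(\mathcal P,\epsilon,B)$ is the least $K$ for which there is a family of at most $2^B$ $K$-stage forward processes such that each $p\in\mathcal P$ is served with error $\epsilon$ by some member of the family.

The case $B=0$ is a fixed forward process.

**General Assumptions.** Let $p_t$ be the law at time $t$ of the OU process $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ with $x_0\sim p$. The class $\mathcal P(L,d)$ consists of the targets on $\mathbb R^d$ that satisfy the assumptions of [1], with the second moment normalized to order $d$:

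- **[A1]** $\nabla\log p_t$ is $L$-Lipschitz for every $t\ge0$.
- **[A2]** $\mathbb E_p\|x\|^2\le4d$.

These assumptions restrict the target only. They place no condition on $F$.

## 3 General Framework of the Lower Bound

An arbitrary forward process has no geometry that we can use. We therefore follow a quantity that does not depend on coordinates: the likelihood ratio between two targets, as the path is revealed. Log-concavity forces this ratio to pass through intermediate values. We then build targets for which any one stage rarely shows an intermediate value. The proofs are in Appendix A.

**Likelihood ratios of log-concave measures have no gaps.** The first lemma follows from Prékopa's theorem [14]. It has the form of a three-set isoperimetric inequality [15], with the likelihood ratio in place of distance.

**Lemma 3.1.** *Let $\mu,\nu$ be log-concave probability measures on $\mathbb R^D$. Let $\ell$ be the density, with respect to $\nu$, of the absolutely continuous part of $\mu$. For every $r>0$,*
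$$\mathbb E_\nu\big[\ell\,\mathbf 1\{\ell\le r\}\big]\cdot\nu(\ell>4r)\le4\,\nu(r<\ell\le4r).$$

The inequality extends to chains and survives approximation, with no loss in $K$.

**Lemma 3.2.** *Let $P,Q$ be path laws with $1/b\le\mathrm dP/\mathrm dQ\le b$, and put $\Lambda_k=\mathbb E_Q[\mathrm dP/\mathrm dQ\mid\mathcal F_k]$. If each of $P,Q$ is within TV distance $\epsilon$ of a log-concave chain, then*
$$Q\big(\max_k\Lambda_k>4\big)\le3600\,b^2\,\Big(\epsilon+Q\big(\exists k:\ 4<\Lambda_k\le256\big)\Big).$$

**A hidden sign that is rarely partly known.** Give each mixture component a random sign and a random weight. We choose the weights so that the log-weight of the sampled component is nearly uniform on a long interval. This is a continuous version of spreading mass over codebooks of geometrically increasing sizes, a device used in [7, 8] that builds on the random codes of [6].

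Those works analyze the Gaussian channel. We show that the resulting all-or-nothing behavior (a term from [16]) holds for every channel. Let $\phi(m)=m^2(1-m^2)$, which vanishes only at $0$ and $\pm1$.

**Lemma 3.3.** *Fix probability measures $P_0,\dots,P_M$ on a common space, and numbers $H\ge2$ and $W_0>0$. Let $W_1,\dots,W_M$ have density proportional to $w^{-2}$ on $[1,e^H]$, and let $\xi_1,\dots,\xi_M$ be uniform signs, all independent. Put $\xi_0=0$ and $Z=\sum_{i=0}^MW_i$.*

*Given $(W,\xi)$, draw $I=i$ with probability $W_i/Z$, and then draw $y\sim P_I$. With expectations taken over $(I,y)$ only, define*
$$\Gamma(W,\xi)=Z\cdot\mathbb E\,\phi\big(\mathbb E[\xi_I\mid y]\big).$$
*Then $\mathbb P(\Gamma>3M)\le\exp(-Me^{-2H}/18)$.*

Typically $Z\gtrsim MH$. A given observation therefore leaves the sign partly known with probability only $O(1/H)$. By Lemma 3.2, some stage must leave it partly known with constant probability, so $K\gtrsim H$. The exponential concentration in Lemma 3.3 allows a union bound over learned processes.

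**Theorem 3.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\alpha\in(0,1]$. Let $\mu_0,\dots,\mu_M$ be probability measures on $\mathbb R^d$ that are $\alpha$-separated, meaning that there are disjoint sets $A_i$ with $\mu_i(A_i)\ge1-10^{-4}\alpha$. Let $\mathcal M$ be the class of mixtures $\sum_i\pi_i\mu_i$ with $\pi_0\ge1-\alpha$. Then for all $B\ge0$ and $\epsilon\le c_0\alpha$,*
$$K_*(\mathcal M,\epsilon,B)\ge c_0\log\frac M{B+1}.$$

In this worst-case sense, one log-concave subproblem resolves $O(1)$ bits of the component label, whatever its dimension.

## 4 The Number of RTK Subproblems

We now specialize to [A1]–[A2]. We first give the minimax count, then consider harder subproblems, and finally compare with earlier results.

**Log-concave subproblems.** Define
$$\mathcal K=L\log(1+d/L)+L\min\{\log(1/\epsilon),L\}.$$

**Theorem 4.1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $1\le L\le d$ and $0<\epsilon\le\epsilon_0$.*

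*(a) For every $0\le B\le e^{c\mathcal K}$, we have $K_*(\mathcal P(L,d),\epsilon,B)\ge c\,\mathcal K$.*

*(b) The OU process, observed at times that depend only on $(L,d,\epsilon)$, gives*
$$K_*(\mathcal P(L,d),\epsilon,0)\le CL\Big(\log(1+d/L)+\min\big\{\log\tfrac1\epsilon,\ L+\log\log\tfrac1\epsilon\big\}\Big).$$
*All its subproblems are strongly log-concave with condition number at most $3$.*

*In particular, $K_*=\Theta(\mathcal K)$ when $e^{-d}\le\epsilon\le\epsilon_0$ and $B\le e^{c\mathcal K}$.*

The permitted number of learned bits is at least $(1+d/L)^{cL}$. Hence polynomially many parameters do not help once $L$ exceeds a constant that depends on the polynomial.

Part (a) is proved in Appendix B, using one family for each term of $\mathcal K$. The first consists of Gaussians whose variances grow geometrically across coordinates, so that only $O(L)$ coordinates affect the curvature at any noise level. The second places a rare part of the target far from the origin, and surrounds each component by a slowly decaying halo that keeps the scores Lipschitz.

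**Why the dependence on accuracy saturates.** The second family works only while the rare part has mass at least $e^{-O(L)}$. The next lemma shows that this limit is intrinsic, because [A1] forbids polynomial tails beyond a certain radius. He et al. [17] derived functional inequalities from [A1] together with an additional sub-Gaussian hypothesis. Here the tail bound follows from [A1]–[A2] alone.

**Lemma 4.2.** *If $L\ge1$, $x\sim p\in\mathcal P(L,d)$ and $\epsilon\in(0,1)$, then*
$$\mathbb P\Big(\|x-\mathbb Ex\|>e^{CL}\sqrt d\,\big(d+\log(1/\epsilon)\big)^2\Big)\le\epsilon.$$

The proof runs De Giorgi's level-set iteration [18], with Gaussian hypercontractivity [19] supplying the gain at each level. For Theorem 4.1(b), we follow the schedule of [1] until the noise is comparable to the effective radius of the target. We then finish with a bounded-support schedule of the kind used in [4]. Both proofs are in Appendix C.

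The bounded-support count of [4] is itself optimal when $R^2\le d$.

**Corollary 4.3.** *Let $\mathcal Q$ be the class of targets $\rho*\gamma$ on $\mathbb R^d$ with $\rho$ supported in $\mathcal B(0,R)$. For $\epsilon\le\epsilon_0$, we have $K_*(\mathcal Q,\epsilon,0)\ge c\min\{R^2,d\}$.*

**Harder subproblems.** Let $\kappa\ge1$. Call a density $e^{-g}$ on $\mathbb R^D$ *$\kappa$-conditioned* if, for some $\beta>0$, $\nabla g$ is $\beta$-Lipschitz and the Poincaré constant is at most $\kappa/\beta$. This includes smooth log-Sobolev densities. Call a $K$-stage forward process *$\kappa$-conditioned* if both of the following hold.

1. For all $p\in\mathcal P(L,d)$, the law of $y_{K-1}$ is within TV distance $1/4$ of one fixed distribution.
2. For all such $p$ and all $k\le K-2$, the exact conditional law of $y_k$ given $\mathcal F_{k+1}$ is almost surely $\kappa$-conditioned.

**Theorem 4.4.** *Let $1\le L\le d$ and $K\ge2$. Every $\kappa$-conditioned $K$-stage forward process satisfies*
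$$K\log(5\kappa)\ge\tfrac18\lfloor L\log(1+d/L)\rfloor.$$
*The OU process with equal steps achieves $\kappa=(24d)^{4L/(K-1)}$.*

Thus, for $L\le d^{0.99}$, using a factor $a$ fewer stages than $L\log d$ costs a condition number exponential in $a$. The proof is in Appendix D. Its upper half is a standard semigroup estimate, in the spirit of [17].

| Results | Forward process | Targets | Resource | Bound |
|---|---|---|---|---|
| Huang et al. [1] | OU | [A1], [A2] | log-concave subproblems | $O(L\log(d/\epsilon))$ |
| Wainwright [4] | Gaussian | radius $R$ plus noise | log-concave subproblems | $O(1+R^2)$ |
| [6, 7, 8] | Gaussian | smoothed data | inexact score queries | $\tilde\Theta(\sqrt d)$ |
| Theorem 4.1 | any, fixed or learned | [A1], [A2] | log-concave subproblems | $\Theta(\mathcal K)$ |
| Corollary 4.3 | any fixed | radius $R$ plus noise | log-concave subproblems | $\Omega(\min\{R^2,d\})$ |

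*Table 1: Earlier bounds and the bounds proved here. The fourth row assumes $e^{-d}\le\epsilon\le\epsilon_0$.*

## 5 Conclusion and Limitation

Under [A1]–[A2], the OU process minimizes the worst-case number of log-concave subproblems among all forward processes, up to a constant factor. The count of [1] improves in two ways only: $\log d$ becomes $\log(1+d/L)$, and $\log(1/\epsilon)$ saturates at order $L$.

These are lower bounds on decompositions, and they do not bound score queries. The samplers of [7, 8] choose their steps from the current state and the scores of the target, so they fall outside Definition 1. Theorem 4.1(b) is likewise a statement about the decomposition. Its $O(L)$ noisiest kernels belong to a truncated target, and we do not implement them from estimated scores.

For $\epsilon<e^{-d}$, our two bounds can differ by an additive $O(L\log\log(1/\epsilon))$. Finally, we have not optimized the constants, and $\epsilon_0$ is very small.

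## References

[1] X. Huang, D. Zou, H. Dong, Y. Zhang, Y. Ma, T. Zhang. Reverse transition kernel: a flexible framework to accelerate diffusion inference. arXiv:2405.16387, 2024.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] Z. Xiao, K. Kreis, A. Vahdat. Tackling the generative learning trilemma with denoising diffusion GANs. ICLR, 2022.

[4] M. J. Wainwright. Fast score-based sampling via log-concave reductions. COLT, 2026. arXiv:2512.24152.

[5] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[6] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[7] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[8] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

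[9] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

[10] T. Dockhorn, A. Vahdat, K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. ICLR, 2022.

[11] E. Hoogeboom, T. Salimans. Blurring diffusion models. ICLR, 2023.

[12] E. Yoon, K. Park, S. Kim, S. Lim. Score-based generative models with Lévy processes. NeurIPS, 2023.

[13] G. Bartosh, D. Vetrov, C. A. Naesseth. Neural flow diffusion models. NeurIPS, 2024.

[14] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

[15] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. Random Structures & Algorithms, 1993.

[16] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

[17] Y. He, Z. Lei, J. Shao, C. Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236, 2025.

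[18] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino, 1957.

[19] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[20] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. Trans. AMS, 1972.

[21] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[22] J.-F. Collet, F. Malrieu. Logarithmic Sobolev inequalities for inhomogeneous Markov semigroups. ESAIM: Probab. Stat., 2008.

## A Lower bound for general forward processes

### A.1 Control the jumps of the likelihood ratio

*Proof of Lemma 3.1.* If the two affine hulls differ, one of the measures gives mass zero to the hull of the other. Then $\ell=0$ and the claim holds.

Otherwise let $f,g$ be the densities of $\mu,\nu$ on their common hull. The function $(s,x)\mapsto\min\{f(x),e^sg(x)\}$ is jointly log-concave. By Lemma E.1,
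$$G(r)=\int\min\{f,rg\}=\mathbb E_\nu\min\{\ell,r\}$$
is log-concave as a function of $\log r$. Hence $G(r)G(4r)\le G(2r)^2$.

Put $A=\mathbb E_\nu[\ell\mathbf 1\{\ell\le r\}]$, $h=\nu(r<\ell\le4r)$ and $q=\nu(\ell>4r)$. Then
$$(A+rq)(A+4rq)\le G(r)G(4r)\le G(2r)^2\le(A+2rq+2rh)^2.$$
Expanding gives $Aq\le4h(A+2rq+rh)$. The last bracket is at most $\mathbb E_\nu\ell\le1$. ∎

*Proof of Lemma 3.2.* Let $\hat P,\hat Q$ be the two chains. Let $p_k,q_k,\hat p_k,\hat q_k$ be the densities of the four laws on $\mathcal F_k$ with respect to their sum. Put $\hat\Lambda_k=\hat p_k/\hat q_k$, with value $0$ where $\hat q_k=0$. Partition $[0,\infty)$ into
$$G=[1/(4b),16],\qquad U=(64,\infty),\qquad J=[0,1/(4b))\cup(16,64].$$

**One step of the chain.** Work under $\hat Q$, and condition on $\mathcal F_{k+1}$ with $\lambda=\hat\Lambda_{k+1}\in G$. Let $\mu,\nu$ be the conditional laws of $y_k$ under $\hat P,\hat Q$. Then $\hat\Lambda_k=\lambda\ell(y_k)$, with $\ell$ as in Lemma 3.1. We claim that
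$$\nu(\lambda\ell\in U)\le512\,b\,\nu(\lambda\ell\in J).\tag{1}$$

This is clear if $\nu(\lambda\ell\in J)\ge1/4$. Otherwise, Markov's inequality gives $\nu(\lambda\ell\in U)\le1/4$, so $\nu(\lambda\ell\in G)\ge1/2$. With $r=16/\lambda$, this yields
$$\mathbb E_\nu[\ell\mathbf 1\{\ell\le r\}]\ge\frac1{8b\lambda}\ge\frac1{128b},$$
and Lemma 3.1 gives (1).

The sequence $\hat\Lambda_K,\hat\Lambda_{K-1},\dots$ starts at $1\in G$. Integrate (1) over the event that $\hat\Lambda_j\in G$ for all $j>k$, and sum over $k$. The first exit from $G$ is therefore at most $512b$ times as likely to land in $U$ as in $J$. Hence
$$\hat Q(\exists k:\hat\Lambda_k\in U)\le(1+512b)\,\hat Q(\exists k:\hat\Lambda_k\in J).\tag{2}$$

**From the chains to $P$ and $Q$.** Split the event $E=\{\exists k:\hat q_k<q_k/2\}$ according to the largest such $k$. The piece with index $k$ lies in $\mathcal F_k$, so $\hat Q(E)\le Q(E)/2$. Thus $Q(E)\le2\epsilon$. In the same way, $Q(\exists k:\hat q_k>2q_k)\le\epsilon$.

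The same bounds hold for $P,\hat P$, and $Q\le bP$. So, outside an event of $Q$-probability at most $6b\epsilon$,
$$\Lambda_k/4\le\hat\Lambda_k\le4\Lambda_k\quad\text{for all }k.$$
When this holds, $\hat\Lambda_k\in J$ implies $4<\Lambda_k\le256$, and $\Lambda_k>256$ implies $\hat\Lambda_k\in U$.

Write $\Delta=Q(\exists k:4<\Lambda_k\le256)$. Using $\mathrm{TV}(Q,\hat Q)\le\epsilon$, we obtain
$$\hat Q(\exists k:\hat\Lambda_k\in J)\le\Delta+7b\epsilon,\qquad Q(\max_k\Lambda_k>4)\le\Delta+7b\epsilon+\hat Q(\exists k:\hat\Lambda_k\in U).$$
With (2), these give $Q(\max_k\Lambda_k>4)\le514b(\Delta+7b\epsilon)$. ∎

### A.2 Control the probability of a partly known sign

*Proof of Lemma 3.3.* Let $f_i$ be the density of $P_i$ with respect to $\sum_jP_j$. Integrals over $y$ refer to this measure. Put
$$D=\sum_{i\ge0}W_if_i,\qquad u_i=W_if_i/D,\qquad m=\sum_{i\ge1}\xi_iu_i.$$
Then $\Gamma=\int D\,\phi(m)$.

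Averaging over the signs gives $\mathbb E_\xi m^2=\sum_{i\ge1}u_i^2$ and $\mathbb E_\xi m^4\ge\sum_{i\ge1}u_i^4$. Therefore
$$\mathbb E_\xi\Gamma\le\sum_{i\ge1}\int f_i\,W_i\,u_i(1-u_i^2).$$
Fix $y$ and all weights except $w=W_i$. Then $w\,\partial_wu_i=u_i(1-u_i)$, so
$$\mathbb E_{W_i}\big[W_iu_i(1-u_i^2)\big]=\frac1{1-e^{-H}}\int_1^{e^H}(1+u_i)\,\partial_wu_i\,\mathrm dw\le\frac{3/2}{1-e^{-H}}\le2.$$
Hence $\mathbb E\Gamma\le2M$.

On the convex cone $|N|\le D$, the function $D\phi(N/D)$ has partial derivatives $2m-4m^3$ and $3m^4-m^2$, where $m=N/D$. Both are at most $2$ in absolute value. Changing one pair $(W_i,\xi_i)$ changes $D$ by at most $e^Hf_i$, and changes $N=Dm$ by at most $2e^Hf_i$. It therefore changes $\Gamma$ by at most $6e^H$. Lemma E.2 with deviation $M$ gives the claim. ∎

### A.3 Proof of Theorem 3.4

Let a family $\mathfrak F$ of at most $2^B$ $K$-stage processes serve $\mathcal M$ with error $\epsilon$. Put
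$$H=\tfrac14\log\frac M{B+1},\qquad\text{so that}\qquad Me^{-2H}=(B+1)e^{2H}.$$
Since $K\ge1$ and $c_0$ can be decreased, we may assume that $H$ exceeds a large absolute constant and that $K\le H$.

**Choice of the weights.** Draw $(W,\xi)$ as in Lemma 3.3, with $W_0=2MH/\alpha$. Let $S_\pm=\sum_{i:\xi_i=\pm1}W_i$. For $F\in\mathfrak F$ and $0\le k<K$, let $\Gamma_{F,k}$ be the quantity of Lemma 3.3 when $P_i$ is the restriction of $F[\mu_i]$ to $\mathcal F_k$. Call $(W,\xi)$ *good* if
$$S_+,S_-\in[0.45MH,\ 0.55MH]\qquad\text{and}\qquad\Gamma_{F,k}\le3M\ \text{ for all }F,k.$$

Each of $S_\pm$ has mean $MH/(2(1-e^{-H}))$ and variance at most $Me^{2H}$. By Chebyshev's inequality and Lemma 3.3, the pair fails to be good with probability at most
$$Ce^{-2H}+2^BH\exp\big(-(B+1)e^{2H}/18\big)\le\tfrac12.$$
Fix a vector $W$ for which at least half of all $\xi$ are good.

Let $\tau=0.999$. For good $\xi$, define
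$$Z_\xi=\sum_{i\ge0}W_i(1+\tau\xi_i),\qquad p_\xi=Z_\xi^{-1}\sum_{i\ge0}W_i(1+\tau\xi_i)\mu_i.$$
Both $Z-W_0$ and $Z_\xi-W_0$ lie in $[0.9MH,1.1MH]$. Consequently $p_\xi\in\mathcal M$, any two of these normalizing constants have ratio at most $1.1$, and
$$2MH/\alpha\le Z\le3.1MH/\alpha.$$

**Two targets served by the same process.** There is one $F\in\mathfrak F$ such that a fraction at least $2^{-B-1}$ of all sign vectors are good and have their targets served by $F$. Fix one such vector $\xi$.

For a uniform $\xi'$, the sum $T=\sum_{i:\,\xi_i=1,\,\xi'_i=-1}W_i$ has mean at least $0.225MH$. By Lemma E.2,
$$\mathbb P(T<0.2MH)\le\exp(-H^2Me^{-2H}/800)<2^{-B-1}.$$
So we can choose a good $\xi'$ with $T\ge0.2MH$ whose target is also served by $F$. Put $P=F[p_\xi]$ and $Q=F[p_{\xi'}]$.

Let $\bar P$ be the joint law of an index $I$, drawn with probabilities $W_i/Z$, and a path drawn from $F[\mu_I]$. Put $m_k=\mathbb E_{\bar P}[\xi_I\mid\mathcal F_k]$ and $m'_k=\mathbb E_{\bar P}[\xi'_I\mid\mathcal F_k]$. On $\mathcal F_k$ we have $\mathrm dP/\mathrm d\bar P=(Z/Z_\xi)(1+\tau m_k)$, and likewise for $Q$. Hence
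$$\Lambda_k=\frac{Z_{\xi'}}{Z_\xi}\cdot\frac{1+\tau m_k}{1+\tau m_k'},\qquad\frac{\bar P}{1100}\le Q\le3\bar P\ \text{ on path events}.$$
Lemma 3.2 therefore applies with $b=2200$.

**Intermediate values are rare.** Suppose that $4<\Lambda_k\le256$. The numbers $v=1+\tau m_k$ and $v'=1+\tau m'_k$ lie in $[0.001,2]$ and satisfy $3.6\le v/v'\le282$. In particular $v'\le0.6$. If $v'<0.002$, then $0.0036\le v\le0.6$.

So one of $v,v'$ lies in $[0.002,0.6]$, and the corresponding conditional mean lies in $[-0.999,-0.4]$. It follows that $\phi(m_k)+\phi(m_k')\ge10^{-3}$. Since both sign vectors are good,
$$Q(\exists k:4<\Lambda_k\le256)\le3\cdot10^3\cdot2K\cdot\frac{3M}Z\le\frac{9000K\alpha}H.$$

**The final ratio is often large.** Estimate $\xi_I$ by $\xi_i$ when $y_0\in A_i$, and by $0$ when $y_0$ lies in no $A_i$. Under $\bar P$, the mean squared error is at most $4\cdot10^{-4}\alpha$. The conditional mean $m_0$ does at least as well, so
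$$\bar P(|m_0-\xi_I|\ge0.3)\le0.005\alpha.$$
The same holds for $m_0'$ and $\xi'_I$. Moreover, $\bar P(\xi_I=1,\xi'_I=-1)=T/Z\ge0.06\alpha$.

Thus $m_0>0.7$ and $m_0'<-0.7$ hold together with $\bar P$-probability at least $0.05\alpha$. On this event $\Lambda_0>5$. Lemma 3.2 now gives
$$\frac\alpha{22000}\le3600\cdot2200^2\Big(\epsilon+\frac{9000K\alpha}H\Big).$$
If $\epsilon\le c_0\alpha$ with $c_0$ small enough, then $K\ge cH$. ∎

## B Hard targets with Lipschitz scores

### B.1 The dimension term

Let $N=\lfloor L\log(1+d/L)\rfloor\le d$ and $\sigma_j^2=(1+1/L)^j$. For $\theta\in\{\pm1\}^N$, define
$$\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2,1,\dots,1),\qquad c_\theta=\tfrac1{\sqrt2}(\sigma_1\theta_1,\dots,\sigma_N\theta_N,0,\dots,0).$$

**Lemma B.1.** *Every mixture of the measures $\mathcal N(c_\theta,\Sigma)$ lies in $\mathcal P(L,d)$. If $N\ge300$, some $M+1$ of these measures are $1$-separated, with $\log M\ge N/33$.*

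*Proof.* We have $\sum_{j=1}^N\sigma_j^2=(L+1)(\sigma_N^2-1)\le(L+1)d/L\le2d$. So the second moment is at most $\frac32\cdot2d+d=4d$.

Let $s=e^{-2t}$. The components of $p_t$ have means $\sqrt s\,c_\theta$ and common covariance $\Sigma_t=s\Sigma+(1-s)I\succeq I$. The numbers $v_j=s\sigma_j^2+1-s$ satisfy $v_0=1$ and $v_j-v_{j-1}=s\sigma_j^2/(L+1)$. Hence
$$\|\sqrt s\,\Sigma_t^{-1}c_\theta\|^2=\frac12\sum_{j=1}^N\frac{s\sigma_j^2}{v_j^2}\le\frac{L+1}2\sum_{j=1}^N\Big(\frac1{v_{j-1}}-\frac1{v_j}\Big)\le L.$$
By Lemma E.5(a), $-I\preceq\nabla^2\log p_t\preceq LI$.

Let $M=\lfloor e^{N/32}\rfloor$. By Lemma E.5(c), there are $M+1$ sign vectors at pairwise Hamming distance at least $N/4$. In the metric defined by $\Sigma^{-1}$, the corresponding means are at squared distance at least $N/2$. Let $A_i$ be their open Voronoi cells in this metric. Each component puts mass at most $Me^{-N/16}\le e^{-N/32}\le10^{-4}$ outside its cell. ∎

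### B.2 The accuracy term

**Lemma B.2.** *Let $n\le d$ be a positive integer and let $e^{-n}\le\alpha\le10^{-6}$. There are $\alpha$-separated measures $\mu_0,\dots,\mu_M$ on $\mathbb R^d$, with $M\ge\alpha^{-n/4}$, such that every mixture with $\pi_0\ge1-\alpha$ lies in $\mathcal P(40n,d)$.*

*Proof.* The hypotheses force $n\ge14$. Put $R=\sqrt{n/\alpha}$, $\Omega=\mathcal B(0,R)\subset\mathbb R^n$ and $\delta=10^{-4}\alpha/2$.

Let $\theta_0=0,\theta_1,\dots,\theta_M$ be a maximal $10\sqrt n$-separated subset of $\mathcal B(0,R/2)$. Comparing volumes gives $M+1\ge(400\alpha)^{-n/2}$, so $M\ge\alpha^{-n/4}$. Define
$$h_i(u)=\frac{\mathbf 1\{u\in\Omega\}}{(1+\|u-\theta_i\|)^n},\qquad\rho_i=(1-\delta)\,\mathrm{Unif}(\mathcal B(\theta_i,1))+\delta\,\frac{h_i}{\int h_i}.$$
Let $\mu_i$ be the law of $(u,0)+z\in\mathbb R^d$, where $u\sim\rho_i$ and $z\sim\gamma$ are independent.

**Separation and second moment.** The sets $A_i=\{x:\|x_{1:n}-\theta_i\|<5\sqrt n\}$ are disjoint. By Lemma E.5(b), $\mu_i(A_i^c)\le\delta+e^{-9n/2}\le2\delta$. If $\pi_0\ge1-\alpha$, the mixture has second moment at most $d+1+(\alpha+\delta)R^2\le4d$.

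**An averaging inequality.** Let $\rho$ be the density of any mixture of the $\rho_i$. Let $S=\Omega\cap\mathcal B(y,r)$ have volume $|S|>0$. We show that
$$\frac1{|S|}\int_S\rho\le e^{9n}\inf_S\rho.\tag{3}$$
This is a form of Muckenhoupt's $A_1$ condition [20]. It is preserved under mixtures, so it suffices to treat a single $\rho_i$.

Let $\omega$ be the volume of the unit ball, and let $\lambda=n\log(1+2R)\in[1,e^n]$. Polar coordinates give $\int h_i\le\omega\lambda$. We first show that the average of $h_i$ over $S$ is at most $32^n\lambda\inf_Sh_i$.

If $S$ misses $\mathcal B(0,3R/4)$, then $R/4\le\|u-\theta_i\|\le3R/2$ on $S$. So $h_i$ varies on $S$ by a factor of at most $6^n$.

Otherwise, take $u_0\in S\cap\mathcal B(0,3R/4)$ and put $D=16\min\{r,R/8\}$. The ball $\mathcal B(y,r)$ contains a ball of radius $D/16$ that contains $u_0$, and this smaller ball lies in $\Omega$. Hence $|S|\ge\omega(D/16)^n$, while $S$ has diameter at most $D$. There are two cases.

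- If $1+\mathrm{dist}(\theta_i,S)\ge D$, then $h_i$ varies on $S$ by a factor of at most $2^n$.
- If not, then $\inf_Sh_i\ge(2D)^{-n}$, and the average is at most $\lambda(16/D)^n\le32^n\lambda\inf_Sh_i$.

Finally, $\delta\,h_i/\!\int h_i\le\rho_i\le2^n\lambda\,h_i/\!\int h_i$. Since $1/\delta\le e^{2n}$, inequality (3) follows from $64^n\lambda^2/\delta\le e^{9n}$.

**Lipschitz scores.** Let $s=e^{-2t}$. The law $p_t$ is that of $(\sqrt s\,u,0)+z$ with $u\sim\rho$. By Lemma E.5(a), the Hessian of $\log p_t$ is $-I$ plus a block $s\,\mathrm{Cov}_\nu(u)$. Here $\nu\propto\rho(u)e^{-s\|u-y\|^2/2}$ for some $y\in\mathbb R^n$.

Let $y^*$ be the projection of $y$ onto $\Omega$, and put
$$\Psi(u)=\tfrac s2\big(\|u-y\|^2-\|y^*-y\|^2\big),\qquad S_a=\{u\in\Omega:\Psi(u)\le a\}.$$
On $\Omega$ we have $\Psi(u)\ge\frac s2\|u-y^*\|^2$. By convexity, $(S_{2a}+y^*)/2\subset S_a$, so $|S_{2a}|\le2^n|S_a|$. Applying (3) to $S_{2a}$ gives $\rho(S_{2a})\le e^{10n}\rho(S_a)$ for all $a>0$. Hence
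$$\int e^{-\Psi/2}\,\mathrm d\rho=\int_0^\infty e^{-a}\rho(S_{2a})\,\mathrm da\le e^{10n}\int e^{-\Psi}\,\mathrm d\rho.$$
That is, $\mathbb E_\nu e^{\Psi/2}\le e^{10n}$. By Jensen's inequality, $s\,\mathrm{Tr}\,\mathrm{Cov}_\nu(u)\le2\,\mathbb E_\nu\Psi\le40n$. ∎

### B.3 Main lower bounds

*Proof of Theorem 4.1(a).* Take $\epsilon_0=\min\{c_0^2,10^{-12}\}$. Since $K_*\ge1$, we may assume that $\mathcal K$ exceeds a large absolute constant.

If the first term of $\mathcal K$ is the larger one, then $N\ge300$. We use Lemma B.1 with $\alpha=1$.

Otherwise $L^2\ge\mathcal K/2$, so $n=\lfloor L/40\rfloor\ge14$. We use Lemma B.2 with $\alpha=\max\{\sqrt\epsilon,e^{-n}\}$, which gives
$$\log M\ge\tfrac n4\min\{\tfrac12\log(1/\epsilon),\,n\}.$$

In both cases we have a class $\mathcal M\subset\mathcal P(L,d)$ as in Theorem 3.4, with $\epsilon\le c_0\alpha$ and $\log M\ge c_1\mathcal K$ for an absolute constant $c_1>0$. For $B\le e^{c_1\mathcal K/4}$, that theorem gives $K_*\ge c_0c_1\mathcal K/2$. ∎

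*Proof of Corollary 4.3.* The separation argument of Lemma B.1 does not use the values of the $\sigma_j$. Apply it with all $\sigma_j=1$ and $N=\min\{\lfloor2R^2\rfloor,d\}$, so that $\|c_\theta\|\le R$. Then use Theorem 3.4. If $N<300$, use $K_*\ge1$ instead. ∎

## C Upper bound with the OU process

### C.1 Control the tails of the target

Let $q_u$ be the density of $x+\mathbf B_u$, where $x\sim p$. The process $(1+u)^{-1/2}(x+\mathbf B_u)$ is the OU process at time $\frac12\log(1+u)$. So [A1] says that
$$\nabla\log q_u\ \text{ is }\ \tfrac L{1+u}\text{-Lipschitz for all }u\ge0.\tag{4}$$

*Proof of Lemma 4.2.* Centering preserves [A1]–[A2], so assume $\mathbb Ex=0$. Let $Y_t=e^{-t}x+z$, with $z\sim\gamma$ independent of $x$. Its density with respect to $\gamma$ is $e^{V_t}$, where
$$V_t(y)=\log\mathbb E\exp\big(e^{-t}\langle y,x\rangle-e^{-2t}\|x\|^2/2\big).$$
This function is smooth, and convex in $y$. With $\mathcal L=\Delta-y\cdot\nabla$, it solves $\partial_tV=\mathcal LV+\|\nabla V\|^2$.

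Define $t_0$ by $e^{t_0}=2^{36}e^{288L+2}\sqrt d$. For $t\ge t_0$, Jensen's inequality gives $V_t\ge-2de^{-2t}\ge-1$. Applying (4) with $u=e^{2t}$ gives $\nabla^2V_t\preceq(L+1)I\preceq2LI$. These two bounds imply
$$\|\nabla V_t\|^2\le4L(V_t+1).\tag{5}$$

**A bounded subsolution.** For $a\in[1,2]$, let $\psi(v)=(1-e^{a-v})_+^3$, which is $C^2$, and let $U_t=\psi(V_t)\in[0,1]$. For $v>a$, write $w=e^{a-v}$. Then
$$\psi'-\psi''=6w(1-w)(1-2w)\le6w\,\psi,\qquad w(v+1)\le3.$$
Together with (5), this gives
$$(\partial_t-\mathcal L)U=(\psi'-\psi'')\|\nabla V\|^2\le72L\,U\qquad(t\ge t_0).$$
Let $X_r$ be an OU process started at any point, and let $\mathsf P_r$ be its semigroup. By Itô's formula, $e^{72Lr}U_{t+1-r}(X_r)$ is a bounded local submartingale on $[0,1]$, and hence a submartingale. So $U_{t+1}\le e^{72L}\mathsf P_1U_t$. Lemma E.3 yields
$$\|U_{t+1}\|_{L^4(\gamma)}\le e^{72L}\|U_t\|_{L^2(\gamma)}.\tag{6}$$

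**Iteration over levels.** Let $a_j=2-2^{-j}$ and $\delta_j=\gamma(V_{t_0+j}>a_j)$. With $a=a_j$, we have $\psi(v)\ge2^{-3(j+2)}$ for $v>a_{j+1}$. So (6) gives
$$\delta_{j+1}\le2^{12(j+2)}e^{288L}\delta_j^2.$$
Equivalently, $\zeta_j=2^{12(j+3)}e^{288L}\delta_j$ satisfies $\zeta_{j+1}\le\zeta_j^2$.

By Pinsker's inequality and convexity of the KL divergence,
$$(e-1)\delta_0\le\mathrm{TV}(\mathrm{Law}(Y_{t_0}),\gamma)\le e^{-t_0}\sqrt d.$$
Thus $\zeta_0\le e^{-2}$, and $\gamma(V_{t_0+j}>2)\le\exp(-2^{j+1})$ for all $j\ge0$.

**From level sets to tails.** Suppose $2^j\ge800d$, and put $s_j=2^{j/2}$. The closed convex set $\{V_{t_0+j}\le2\}$ contains $\mathcal B(0,s_j)$. Otherwise its complement would contain a half-space $\{\langle y,v\rangle>s_j\}$ with $\|v\|=1$, whose Gaussian measure exceeds $e^{-2s_j^2}$. Therefore, by Lemma E.5(b),
$$\mathbb P\big(s_j/10\le\|Y_{t_0+j}\|\le s_j\big)\le e^2\,\gamma(\|y\|\ge s_j/10)\le e^{2-2^j/800}.$$
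Also $\mathbb P(\|z\|\le s_j/10)\ge3/4$. With $r_j=e^{t_0+j}s_j/5$, independence gives
$$\mathbb P(r_j\le\|x\|\le4r_j)\le10\,e^{-2^j/800}.$$

Since $r_{j+1}/r_j=e\sqrt2<4$, consecutive shells overlap. Summing over them gives $\mathbb P(\|x\|\ge r_j)\le20e^{-2^j/800}$. Choose the least $j$ with $2^j\ge800(d+\log(20/\epsilon))$. The lemma follows from $r_j\le e^{t_0}4^j$. ∎

### C.2 Proof of Theorem 4.1(b)

Let $R$ be the smaller of $\sqrt{4d/\epsilon}$ and the radius in Lemma 4.2. Every $p\in\mathcal P(L,d)$ gives mass at least $1-\epsilon$ to $\mathcal B(\mathbb Ex,R)$. Let $\tilde p$ be $p$ conditioned on this ball.

Take $y_k=x+\mathbf B_{u_k}$, which is the OU process up to rescaling. The schedule has two parts.

- Set $1+u_k=(1+\frac1{2L})^k$, up to the first index $k_1$ with $u_{k_1}\ge R^2/L$.
- With $J=\lceil2L\rceil$, set $1/u_{k_1+j}=(1-j/J)/u_{k_1}$ for $0\le j\le J$.

Put $K=k_1+J$, so that $u_K=\infty$ and $K\le CL\log(2+R^2/L)$. The conditional density of $y_k$ given $\mathcal F_{k+1}$ is proportional to
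$$q_{u_k}(y)\exp\Big(-\frac{\|y-y_{k+1}\|^2}{2(u_{k+1}-u_k)}\Big),$$
where the exponential factor is absent for $k=K-1$.

For $k<k_1$, use these exact kernels. By (4), their negative log-densities have curvature between $L/(1+u_k)$ and $3L/(1+u_k)$.

For $k\ge k_1$, use the corresponding kernels of $\tilde p$. By Lemma E.5(a), their negative log-densities have Hessian
$$u_k^{-2}\Big[\big(u_k^{-1}-u_{k+1}^{-1}\big)^{-1}I-\mathrm{Cov}_{\tilde p}(x\mid y_k=y)\Big].$$
The first term in the bracket equals $Ju_{k_1}I\succeq2R^2I$, and the covariance lies between $0$ and $R^2I$. These kernels are therefore strongly log-concave with condition number at most $2$.

The resulting chain draws $(y_{k_1},\dots,y_{K-1})$ from its law under $F[\tilde p]$. It then uses the exact conditional laws of $F[p]$. Its TV distance from $F[p]$ is thus at most $\mathrm{TV}(p,\tilde p)\le\epsilon$.

Substituting the two choices of $R$, and using $\log d\le\log(1+d/L)+L$, gives the stated bound. When $\epsilon\ge e^{-d}$ we have $\log\log(1/\epsilon)\le\log d$, so the bound is $O(\mathcal K)$. ∎

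## D Subproblems beyond log-concavity

*Proof of Theorem 4.4.*

**Lower bound.** In the notation of Lemma B.1, let $\mu_\pm=\mathcal N(\pm c_{\mathbf 1},\Sigma)$ and $P^\pm=F[\mu_\pm]$. These path laws are mutually absolutely continuous. Let $a_k=\int\sqrt{\mathrm dP^+\mathrm dP^-}$ be their Hellinger affinity on $\mathcal F_k$. Then $a_0=e^{-N/4}$, and condition 1 gives $a_{K-1}\ge1/2$.

Fix $k\le K-2$ and a history $(y_{k+1},\dots,y_{K-1})$. We discard the null sets that belong to the countably many mixtures of $\mu_\pm$ with rational weights. Let $f_\pm$ be the conditional densities of $y_k$ under $P^\pm$. Some rational mixture has conditional density
$$f=wf_++(1-w)f_-,\qquad w\in[1/3,2/3].$$
All three densities are $\kappa$-conditioned. Let $\beta,\beta_+,\beta_-$ be their smoothness parameters.

A density on $\mathbb R$ with $\beta$-Lipschitz score is at most $\sqrt{\beta/2\pi}$. This follows by integrating the quadratic lower bound on its logarithm. Apply this to the conditional densities of the first coordinate under $f$, and use $f_\pm\le3f$. The first marginal of $f_\pm$ is then at most $m=3\sqrt{\beta/2\pi}$.

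Its variance is therefore at least $1/(12m^2)\ge1/(18\beta)$. By the Poincaré inequality, this variance is at most $\kappa/\beta_\pm$. Hence $\beta_\pm\le18\kappa\beta$.

Let $u=wf_+/f$ and $h=\log(f_+/f_-)$. Almost everywhere,
$$\nabla^2\log f=u\nabla^2\log f_++(1-u)\nabla^2\log f_-+u(1-u)\nabla h\nabla h^\top.$$
Thus $u(1-u)\|\nabla h\|^2\le19\kappa\beta$. Since $\nabla u=u(1-u)\nabla h$, the Poincaré inequality for $f$ gives
$$w(1-w)-\mathbb E_f[u(1-u)]=\mathrm{Var}_f(u)\le19\kappa^2\,\mathbb E_f[u(1-u)].$$
On the other hand, $f\ge2\sqrt{w(1-w)f_+f_-}$ implies
$$\mathbb E_f[u(1-u)]\le\tfrac12\sqrt{w(1-w)}\int\sqrt{f_+f_-}.$$
Together these give $\int\sqrt{f_+f_-}\ge(5\kappa)^{-2}$.

Integrating over histories gives $a_k\ge(5\kappa)^{-2}a_{k+1}$. Therefore $e^{-N/4}\ge(5\kappa)^{-2K}$, which is the lower bound.

**Upper bound.** Let $T=\frac12\log(24d)$ and $\eta=T/(K-1)$, and observe the OU process at the times $k\eta$. By convexity, $\mathrm{KL}(p_T\|\gamma)\le3de^{-2T}=1/8$. Pinsker's inequality then gives condition 1.

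Each reverse kernel has a score with Lipschitz constant at most $L+(e^{2\eta}-1)^{-1}\le L+1/(2\eta)$. It is also a transition law of the reverse SDE, whose drift is $3L$-Lipschitz. By Lemma E.4, its Poincaré constant is at most $2\eta e^{6L\eta}$. The product of these two constants is at most
$$(1+2L\eta)e^{6L\eta}\le e^{8L\eta}=(24d)^{4L/(K-1)}.\qquad∎$$

## E Auxiliary Lemmas

**Lemma E.1** (Prékopa [14]). *If $h(s,x)\ge0$ is jointly log-concave and integrable in $x$ for each $s$, then $s\mapsto\int h(s,x)\,\mathrm dx$ is log-concave.*

**Lemma E.2** (McDiarmid [21]). *Let $\Gamma$ be a function of $M$ independent variables that changes by at most $a$ when one variable changes. For $t>0$, each of $\mathbb P(\Gamma-\mathbb E\Gamma\ge t)$ and $\mathbb P(\Gamma-\mathbb E\Gamma\le-t)$ is at most $\exp(-2t^2/(Ma^2))$.*

**Lemma E.3** (Nelson [19]). *The OU semigroup satisfies $\|\mathsf P_tU\|_{L^q(\gamma)}\le\|U\|_{L^p(\gamma)}$ whenever $1<p\le q$ and $q-1\le e^{2t}(p-1)$.*

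**Lemma E.4** (Local Poincaré inequality; see [22]). *Let $\mathrm dz_t=b_t(z_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ start at a fixed point, where $b$ is continuous and each $b_t$ is $\Lambda$-Lipschitz. The law of $z_\eta$ has Poincaré constant at most $2\int_0^\eta e^{2\Lambda r}\,\mathrm dr$.*

**Lemma E.5** (Standard facts). *Let $z$ be a standard Gaussian vector in $\mathbb R^n$.*

*(a) (Second-order Tweedie formula.) If $u$ is independent of $z$, $\Sigma\succ0$, and $q$ is the density of $y=u+\Sigma^{1/2}z$, then $\nabla^2\log q(y)=-\Sigma^{-1}+\mathrm{Cov}(\Sigma^{-1}u\mid y)$.*

*(b) (Gaussian concentration.) For $t\ge0$, $\mathbb P(\|z\|\ge\sqrt n+t)\le e^{-t^2/2}$.*

*(c) (Gilbert–Varshamov bound.) The cube $\{\pm1\}^N$ contains at least $e^{N/8}$ points at pairwise Hamming distance at least $N/4$.*
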